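# Sharp worst-case complexity of the trust-funnel method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many iterations the trust-funnel method of Gould, Robinson and Toint may need to reach an $\epsilon$-approximate first-order critical point or an $\epsilon$-approximate infeasible stationary point. We assume bounded derivatives, an objective bounded below, and a Jacobian of uniformly full rank near the feasible set. Under mild conditions on its bounding functions and radius updates, the method needs $O(\epsilon^{-4})$ iterations. This improves to $O(\epsilon^{-(3+\nu)})$ when normal steps are computed by truncated conjugate gradients with forcing exponent $\nu\in[0,1]$. For implementations with exact Hessians, least-squares multipliers and nullspace tangential steps at least as good as the Cauchy step, these bounds are attained in four variables, from a feasible starting point and without any rejected step. More accurate normal steps thus have a strictly worse worst case. If tangential subproblems are solved exactly, the same orders are attained up to a squared logarithm by a single problem, of any prescribed finite smoothness, on which the iterates are bounded.

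**Keywords:** Nonlinear optimization, equality constraints, trust funnel, worst-case complexity, lower bounds.

## Context

Gould, Robinson and Toint (2011), hereafter GRT, corrected the trust-funnel algorithm of Gould and Toint (2010). They proved that its constraint violation and projected gradient tend to zero, unless a subsequence of iterates approaches infeasible stationarity. They left its worst-case complexity as an open question. We answer this question for the corrected algorithm, and also show that the exception in their theorem can affect feasible and regular limit points.

## 1 Introduction

Our subject is the problem

$$\min_x f(x)\quad\text{subject to}\quad c(x)=0,\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are of class $C^2$. The trust-funnel method combines $f$-iterations, which reduce $f$ while keeping the infeasibility below a limit, with $c$-iterations, which reduce both the infeasibility and that limit. A trust-region method needs $O(\epsilon^{-2})$ iterations for either task alone, and one might expect these two costs to add. We show that they can multiply.

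Complexity results for funnel methods have so far concerned other algorithms. Curtis, Robinson and Samadi (2018) proposed a two-phase variant whose feasibility phase takes $O(\epsilon^{-3/2})$ iterations. Gratton and Toint (2025) and Bellavia, Gratton, Morini and Toint (2026) obtained $O(\epsilon^{-2})$ for simplified objective-function-free methods, assuming that the Jacobian has uniformly full rank everywhere. This assumption excludes infeasible stationary points. Kiessling, Leyffer and Vanaret (2024) proved global convergence of a funnel method with a restoration phase. Outside this family, Facchinei, Kungurtsev, Lampariello and Scutari (2021) gave an $O(\epsilon^{-4})$ upper bound for an SQP-type method without any constraint qualification. We know of no earlier upper bound for the GRT algorithm, and of no lower bound for it beyond the order $\epsilon^{-2}$ inherited from unconstrained examples (Cartis, Gould and Toint, 2010).

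Let $\epsilon$ be the tolerance for criticality and $\tau$ that for infeasible stationarity. Let $\nu\in[0,1]$ measure the accuracy of the normal step, from a fixed relative residual ($\nu=0$) to an exact solve ($\nu=1$). We prove four results.

1. Under the assumptions of Section 3.1, the algorithm needs $O\big(\tau^{-(1+\nu)}(\epsilon^{-2}+\tau^{-1})\big)$ iterations (Theorem 3.7).
2. Each of the standard instances defined in Section 3.3 may need a multiple of $\epsilon^{-2}\tau^{-(1+\nu)}$ iterations, whatever its parameters (Theorem 3.9). The two bounds match when $\tau\ge\epsilon^2$.
3. For standard instances with exact tangential steps and $\tau=\epsilon$, one $C^p$ problem with bounded iterates attains this order up to a squared logarithm. Its iterates have a feasible, regular and non-critical limit point (Theorem 3.11).
4. The examples are not intrinsically hard. Under the same assumptions, a simple restoration rule gives $O(\epsilon^{-2}+\tau^{-2})$ whenever $f$ is bounded, as it is in the examples (Theorem 3.12).

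In the examples, the algorithm spends about $\epsilon^{-2}$ iterations descending along the feasible set, and then steps to a point near the wall of the funnel. There, one $c$-iteration gives back the whole decrease in $f$ and narrows the funnel by only about $\tau^{1+\nu}$. The next step returns to the feasible set, and the descent starts again.

Section 2 restates the algorithm. Section 3 contains the bounds and examples, and Section 4 lists some remaining questions.

## 2 The trust-funnel algorithm

We keep the notation of GRT. Norms are Euclidean, $g=\nabla f$, $J$ is the Jacobian of $c$, $P$ is the orthogonal projector onto the nullspace of $J$, and $\theta=\frac12\|c\|^2$. A subscript $k$ denotes evaluation at $x_k$. The algorithm maintains two radii $\Delta_k^f,\Delta_k^c$ and an infeasibility limit $\theta_k^{\max}$. We write

$$\Delta_k=\min[\Delta_k^f,\Delta_k^c],\qquad \chi_k=\|J_k^Tc_k\|,\qquad h_k=\sqrt{2\theta_k^{\max}}.$$

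The models of $\theta$ and $f$ are

$$q_k(s)=\tfrac12\|c_k+J_ks\|^2,\qquad m_k(s)=f_k+\langle g_k,s\rangle+\tfrac12\langle s,G_ks\rangle,$$

where the symmetric matrix $G_k$ approximates the Hessian of the Lagrangian.

The bounding functions $\omega_n,\omega_t,\omega_y$ are continuous, nonnegative and zero at the origin. The last two are nondecreasing, $\omega_n(t)>0$ for $t>0$, and $\omega_t(\omega_n(t))\le\kappa_\omega t$. All constants in this section lie in $(0,1)$, except that $\kappa_{\rm n}\ge1$, that $\kappa_{\mathcal{CS}},\kappa_{\rm cr}>1$, and that $\kappa_{\rm nr},\kappa_\Delta,\kappa_{\rm ca}$ are merely positive. Moreover $\kappa_{\rm nC}\le\frac12$, $\kappa_{\rm cn}\le1-\kappa_{\rm tg}$, $\eta_1\le\eta_2$ and $\gamma_1\le\gamma_2$.

### 2.1 The normal step

A normal step $n_k$ satisfies

$$\|n_k\|\le\min[\Delta_k^c,\kappa_{\rm n}\|c_k\|],\qquad \delta_k^{c,n}\stackrel{\rm def}{=}q_k(0)-q_k(n_k)\ge\kappa_{\rm nC}\chi_k\min\Big[\frac{\chi_k}{1+\|J_k\|^2},\Delta_k^c\Big].\tag{2.1}$$

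It may be skipped, with $n_k=0$, only if $k>0$ and

$$\|c_k\|\le\omega_n(\pi_{k-1})\quad\text{and}\quad\theta_k\le\kappa_{\theta\theta}\theta_k^{\max},\tag{2.2}$$

where $\pi_k$ is defined below.

For $\nu\in[0,1]$, we denote by CG($\nu$) the truncated conjugate-gradient method of Steihaug (1983) and Toint (1981), applied to $q_k$ from the origin in the ball specified in (2.1). It stops at the boundary, or as soon as

$$\|\nabla q_k(n)\|\le\chi_k\min[\kappa_{\rm cg},\chi_k^\nu].\tag{2.3}$$

Its first inner iterate is the Cauchy point, and $\chi_k/(1+\|J_k\|^2)\le\|c_k\|$, so (2.1) holds. We need one more property.

**Lemma 2.1** *The step computed by CG($\nu$) satisfies*

$$\delta_k^{c,n}\ge\frac{\chi_k\min[\kappa_{\rm cg},\chi_k^\nu]}{2\sqrt m}\,\|n_k\|.\tag{2.4}$$

**Proof.** Let $\varrho_i$ be the gradient of $q_k$ at the $i$-th inner iterate. If the method continues from this iterate, then $\varrho_0,\dots,\varrho_i$ all have norm above the tolerance in (2.3). They are mutually orthogonal and lie in the range of $J_k^T$, so $i<m$. The search direction is a positive multiple of $-\sum_{l\le i}\varrho_l/\|\varrho_l\|^2$. The slope of $q_k$ along it, per unit length, is therefore $-(\sum_{l\le i}\|\varrho_l\|^{-2})^{-1/2}$. Its modulus is at least the tolerance divided by $\sqrt m$.

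No inner step passes the minimizer along its line, so each reduces $q_k$ by at least half this modulus times its length. Summing over the inner steps gives (2.4). □

### 2.2 The tangential step

Suppose that

$$\|n_k\|\le\kappa_{\rm B}\Delta_k.\tag{2.5}$$

Let $g_k^{\rm N}=g_k+G_kn_k$. Multipliers $y_k$ and $r_k=g_k^{\rm N}+J_k^Ty_k$ are then computed such that

$$\|y_k+[J_k^T]^Ig_k^{\rm N}\|\le\omega_y(\|c_k\|),\qquad\|r_k\|\le\kappa_{\rm nr}\|g_k^{\rm N}\|,\qquad\langle g_k^{\rm N},r_k\rangle\ge0,\tag{2.6}$$

where the superscript $I$ denotes the pseudoinverse. If (2.5) fails, one takes $y_k=0$. The optimality measure is $\pi_k=\langle g_k^{\rm N},r_k\rangle/\|r_k\|$, with $\pi_k=0$ if $r_k=0$.

The tangential step $t_k$ is zero unless (2.5) holds and

$$\pi_k>\omega_t(\|c_k\|).\tag{2.7}$$

In that case it is chosen so that $s_k=n_k+t_k$ satisfies $\|s_k\|\le\Delta_k$ and

$$\delta_k^{f,t}\stackrel{\rm def}{=}m_k(n_k)-m_k(s_k)\ge\kappa_{\rm tC}\pi_k\min\Big[\frac{\pi_k}{1+\|G_k\|},\Delta_k\Big].\tag{2.8}$$

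It must also satisfy either

$$\delta_k^c\stackrel{\rm def}{=}q_k(0)-q_k(s_k)\ge(1-\kappa_{\rm tg})\delta_k^{c,n},\tag{2.9}$$

or both

$$\delta_k^f\stackrel{\rm def}{=}m_k(0)-m_k(s_k)\ge\kappa_\delta\delta_k^{f,t}\tag{2.10}$$

and

$$\|s_k\|\le\kappa_\Delta\sqrt{\theta_k^{\max}},\qquad q_k(s_k)\le\kappa_{\rm tt}\theta_k^{\max}.\tag{2.11}$$

Finally, $t_k$ is reset to zero if $\|t_k\|>\kappa_{\mathcal{CS}}\|n_k\|$ and (2.10) fails.

### 2.3 Iteration types and the complete algorithm

Let $x_k^+=x_k+s_k$. Iteration $k$ is a *$y$-iteration* if $n_k=t_k=0$. It is an *$f$-iteration* if $t_k\ne0$, (2.10) holds and

$$\theta(x_k^+)\le\theta_k^{\max}.\tag{2.12}$$

Otherwise it is a *$c$-iteration*.

**Algorithm 2.1 (GRT).** Quantities that are not updated keep their values.

**Step 0.** Given $x_0$ and $\Delta_0^f,\Delta_0^c>0$, set $\theta_0^{\max}=\max[\kappa_{\rm ca},\kappa_{\rm cr}\theta(x_0)]$ and $k=0$.

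**Step 1.** Stop if $\chi_k=0$ and $c_k\ne0$. Otherwise compute $n_k$ and $t_k$ as above.

**Step 2.** An $f$-iteration is successful if $\rho_k^f=(f_k-f(x_k^+))/\delta_k^f\ge\eta_1$. Choose $\Delta_{k+1}^f/\Delta_k^f$ in $[1,\infty)$ if $\rho_k^f\ge\eta_2$, in $[\gamma_2,1]$ if $\eta_1\le\rho_k^f<\eta_2$, and in $[\gamma_1,\gamma_2]$ otherwise.

**Step 3.** A $c$-iteration is successful if

$$n_k\ne0,\qquad\delta_k^c\ge\kappa_{\rm cn}\delta_k^{c,n},\qquad\rho_k^c=(\theta_k-\theta(x_k^+))/\delta_k^c\ge\eta_1.\tag{2.13}$$

If it is, set

$$\theta_{k+1}^{\max}=\max\big[\kappa_{\rm tx1}\theta_k^{\max},\ \theta(x_k^+)+\kappa_{\rm tx2}(\theta_k-\theta(x_k^+))\big].\tag{2.14}$$

If it is not, choose $\Delta_{k+1}^c/\Delta_k^c\in[\gamma_1,\gamma_2]$.

**Step 4.** After a successful $f$- or $c$-iteration, set $x_{k+1}=x_k^+$ and choose

$$\Delta_{k+1}^c\ge\max[\Delta_k^c,\kappa_{\Delta\rm cc}\chi_{k+1}],\tag{2.15}$$

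with equality at $c$-iterations for which $\rho_k^c<\eta_2$. In all cases, increase $k$ and return to Step 1.

The sequence $\{h_k\}$ is nonincreasing, and $\|c_k\|\le h_k$ and $\|s_k\|\le\Delta_k^c$ for all $k$. We apply the words "successful" and "unsuccessful" only to $f$- and $c$-iterations.

## 3 Worst-case complexity

### 3.1 Assumptions and preliminaries

Given $\epsilon,\tau\in(0,1)$, we call $x_k$ *terminal* if

$$\max[\|c_k\|,\|P_kg_k\|]\le\epsilon\qquad\text{or}\qquad\big(c_k\ne0\ \text{ and }\ \chi_k\le\tau\|c_k\|\big).\tag{3.1}$$

The second test is the scaled one of Cartis, Gould and Toint (2013). Let $K=K(\epsilon,\tau)\le\infty$ be the index of the first terminal iterate. We use the following assumptions.

**AS.1** The norms of $g$, $\nabla^2f$, $J$ and the $\nabla^2c_i$ are at most $\kappa_{\rm H}$ on all segments $[x_k,x_k^+]$. Moreover $\|G_k\|\le\kappa_{\rm H}$ and $f_k\ge f_{\rm low}$ for all $k$.

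**AS.2** There are $\kappa_{\rm c},\kappa_{\rm J}>0$ such that $J_k$ has full row rank and smallest singular value at least $\kappa_{\rm J}$ whenever $\|c_k\|\le\kappa_{\rm c}$.

**AS.3** There are $\kappa_{\rm b},\gamma_3\ge1$ such that, for all $t\in[0,1]$ and all $k$,

$$t/\kappa_{\rm b}\le\omega_t(t)\le\kappa_{\rm b}\sqrt t,\qquad\omega_y(t)\le\kappa_{\rm b}t^2,\qquad\Delta_{k+1}^f\le\gamma_3\Delta_k^f,\qquad\Delta_{k+1}^c\le\gamma_3\max[\Delta_k^c,\chi_{k+1}].$$

The first two correspond to the assumptions of GRT, with the full rank used in their Lemma 3.23 made explicit. The third quantifies choices that GRT leave free. The lower bounds do not need it.

In the upper bounds, $a\lesssim b$ means $a\le\kappa b$ for a constant $\kappa$ that depends only on the constants in the algorithm and the assumptions, the initial radii, $m$, and upper bounds on $\theta_0^{\max}$ and $f_0-f_{\rm low}$. We call $k$ *inner* if $\|c_k\|\le\kappa_{\rm c}$, and *outer* otherwise. Thus $\chi_k\lesssim\|c_k\|\le h_k\lesssim1$ always, and $\chi_k\ge\kappa_{\rm J}\|c_k\|$ for inner $k$. Whenever a normal step is computed,

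$$\delta_k^{c,n}\gtrsim\chi_k\min[\chi_k,\Delta_k^c].\tag{3.2}$$

We say that the normal steps have *order $\nu$* if

$$\delta_k^{c,n}\gtrsim\chi_k^{1+\nu}\|n_k\|\quad\text{for all }k.\tag{3.3}$$

By Lemma 2.1, the steps of CG($\nu$) have order $\nu$. All admissible normal steps have order 1, because of (3.2) and $\min[\chi_k,\Delta_k^c]\ge\min[\chi_k,\|n_k\|]\gtrsim\chi_k\|n_k\|$.

A $c$-iteration is *blocked* if $t_k\ne0$ and (2.10) holds, so that (2.12) fails. Otherwise it is *plain*.

**Lemma 3.1** *Blocked iterations are unsuccessful. At a plain iteration, $n_k\ne0$, $\|s_k\|\le(1+\kappa_{\mathcal{CS}})\|n_k\|$ and (2.9) holds. If $k<K$, iterations $k$ and $k+1$ are not both $y$-iterations.*

**Proof.** At a blocked iteration $\theta(x_k^+)>\theta_k$, which excludes (2.13). At a plain iteration, either $t_k=0$, or (2.10) fails and $t_k$ has not been reset. The stated properties follow in both cases.

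Suppose that $k<K$ and $k+1$ are $y$-iterations. Then (2.7) fails at iteration $k$, since a tangential step computed with $n_k=0$ would satisfy (2.10) and be kept. At iteration $k+1$ the normal step is either skipped, or is zero because $c_k=0$. In both cases $\|c_k\|\le\omega_n(\pi_k)$. Hence $\pi_k\le\omega_t(\omega_n(\pi_k))\le\kappa_\omega\pi_k$, so $\pi_k=0$ and $c_k=0$. Now (2.6) gives $\|P_kg_k\|=\pi_k=0$, which contradicts $k<K$. □

### 3.2 An upper bound

Assumptions AS.1–AS.3 hold throughout this subsection. We begin with the $f$-iterations.

**Lemma 3.2** *There is a constant $\kappa_1\in(0,1]$ such that, for all $k<K$:*

*(i) if (2.5) holds and $\|c_k\|\le\kappa_1\epsilon$, then $\pi_k\ge\epsilon/4$;*

*(ii) $\pi_k\gtrsim\epsilon$ if $k$ is an $f$-iteration;*

*(iii) $\Delta_k^f\gtrsim\epsilon$.*

**Proof.** In case (i) we have $\|P_kg_k\|>\epsilon$ and $\|G_kn_k\|\lesssim\kappa_1\epsilon$. Hence $a=\|P_kg_k^{\rm N}\|\ge\frac34\epsilon$ if $\kappa_1$ is small. By (2.6) and AS.3, $r_k=P_kg_k^{\rm N}+e$ with $\|e\|\lesssim\kappa_1^2\epsilon^2$. Since $\|g_k^{\rm N}\|\lesssim1$, a small enough $\kappa_1$ gives

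$$\pi_k\ge\frac{a^2-\|g_k^{\rm N}\|\,\|e\|}{a+\|e\|}\ge\frac a3\ge\frac\epsilon4.$$

Part (ii) follows from (i) if $\|c_k\|\le\kappa_1\epsilon$, and from (2.7) and AS.3 otherwise.

At an $f$-iteration we therefore have $\delta_k^f\gtrsim\epsilon\min[\epsilon,\Delta_k]$, while $|f(x_k^+)-m_k(s_k)|\le\kappa_{\rm H}\Delta_k^2$. So $\rho_k^f<\eta_2$ implies $\Delta_k^f\ge\Delta_k\gtrsim\epsilon$. The radius $\Delta_k^f$ decreases only in this case, and then retains at least a fraction $\gamma_1$ of its value. This proves (iii). □

We next bound the other radius in terms of

$$\beta_k=\sqrt{h_k}\ \text{ if $k$ is inner},\qquad\beta_k=\chi_k\ \text{ if $k$ is outer}.$$

Note that $\chi_k\lesssim\beta_k\lesssim\sqrt{h_k}\lesssim1$. Near feasibility, this replaces the power $5/12$ of $\theta_k^{\max}$ in GRT's analysis by $1/4$, which is needed for a sharp count.

**Lemma 3.3** *At every unsuccessful $c$-iteration, $\Delta_k^c\gtrsim\beta_k$.*

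**Proof.** Write $\Delta=\Delta_k^c$ and $e=c(x_k^+)-c_k-J_ks_k$, so that $\|e\|\lesssim\|s_k\|^2\le\Delta^2$.

Suppose that the iteration is blocked. Then $\|c(x_k^+)\|>h_k$, and so

$$\Delta^2\gtrsim h_k-\|c_k+J_ks_k\|.$$

If (2.11) holds, or if (2.9) holds and $\theta_k\le\kappa_{\theta\theta}\theta_k^{\max}$, the right-hand side is $\gtrsim h_k$ and we are done. Otherwise (2.9) holds, $\|c_k\|\gtrsim h_k$, and the normal step was computed because (2.2) fails. Using (3.2),

$$\Delta^2\gtrsim\|c_k\|-\|c_k+J_ks_k\|\ge\frac{\delta_k^c}{\|c_k\|}\gtrsim\frac{\chi_k}{\|c_k\|}\min[\chi_k,\Delta].$$

For inner $k$ this gives $\Delta^2\gtrsim\min[h_k,\Delta]$, and thus $\Delta\gtrsim\sqrt{h_k}$. For outer $k$ it gives $\Delta^2\gtrsim\chi_k\min[\chi_k,\Delta]$, and thus $\Delta\gtrsim\chi_k$.

Suppose now that the iteration is plain. By Lemma 3.1, it can fail only because $\rho_k^c<\eta_1$, and $\|s_k\|\lesssim\min[\|c_k\|,\Delta]$. Hence

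$$\chi_k\min[\chi_k,\Delta]\lesssim(1-\eta_1)\delta_k^c<\theta(x_k^+)-q_k(s_k)\le\|c_k\|\,\|e\|+\tfrac12\|e\|^2\lesssim\|c_k\|\min[\|c_k\|,\Delta]^2.$$

For inner $k$ we obtain $\min[\|c_k\|,\Delta]\gtrsim1$. For outer $k$ we again obtain $\Delta\gtrsim\chi_k$. □

**Lemma 3.4** *For all $k$, $\Delta_k^c\gtrsim\beta_k\gtrsim\chi_k$.*

**Proof.** We show by induction that $\Delta_k^c\ge\kappa\beta_k$ for a sufficiently small constant $\kappa$. This holds for $k=0$. If iteration $k$ is not successful, then $\beta_{k+1}=\beta_k$, and either the radius is unchanged or Lemma 3.3 gives $\Delta_{k+1}^c\ge\gamma_1\Delta_k^c\gtrsim\beta_k$.

If iteration $k$ is successful, we use (2.15). Its second term settles the case where $k+1$ is outer. Its first term settles the case where $k$ and $k+1$ are both inner, because $h_{k+1}\le h_k$. If $k$ is outer and $k+1$ is inner, then

$$\kappa_{\rm c}<\|c_k\|\le\|c_{k+1}\|+\kappa_{\rm H}\|s_k\|\lesssim\chi_{k+1}+\Delta_k^c\lesssim\Delta_{k+1}^c,$$

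and so $\Delta_{k+1}^c\gtrsim1\gtrsim\beta_{k+1}$. None of the implied constants depends on $\kappa$. □

It follows that the funnel cannot become very narrow before termination.

**Lemma 3.5** *For all $k<K$, $h_k\gtrsim\epsilon^2$.*

**Proof.** Suppose that $k<K$ and $h_k\le\kappa\epsilon^2$, where $\kappa$ is a small constant. Then $k$ is inner, and Lemmas 3.2 and 3.4 give $\Delta_k\gtrsim\sqrt{h_k}$. Since $\|n_k\|\le\kappa_{\rm n}\sqrt\kappa\sqrt{h_k}$, condition (2.5) holds. Lemma 3.2(i) and AS.3 then give

$$\pi_k\ge\epsilon/4>\kappa_{\rm b}\sqrt\kappa\,\epsilon\ge\omega_t(\|c_k\|).$$

A tangential step is therefore computed, and

$$\delta_k^{f,t}\gtrsim\epsilon\sqrt{h_k}\ge h_k/\sqrt\kappa,\qquad|m_k(0)-m_k(n_k)|\lesssim h_k.$$

For small $\kappa$ this implies (2.10), so the iteration is an $f$-iteration or is blocked. Thus $h_k$ decreases only when $h_k>\kappa\epsilon^2$. The result follows from $h_{k+1}\ge\sqrt{\kappa_{\rm tx1}}\,h_k$ and $h_0\ge\sqrt{2\kappa_{\rm ca}}$. □

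Let $\mathcal I$ and $\mathcal O$ be the sets of inner and outer successful $c$-iterations with index less than $K$.

**Lemma 3.6** *If the normal steps have order $\nu$, then*

$$|\mathcal I|\lesssim\log\frac2\epsilon,\qquad\sum_{k\in\mathcal I}\|s_k\|\lesssim1,\qquad|\mathcal O|\lesssim\tau^{-2},\qquad\sum_{k\in\mathcal O}\|s_k\|\lesssim\tau^{-(1+\nu)}.$$

**Proof.** At any successful $c$-iteration, (2.13), (2.14), (3.2) and Lemma 3.4 give

$$\theta_k^{\max}-\theta_{k+1}^{\max}\gtrsim\theta_k-\theta_{k+1}\gtrsim\delta_k^{c,n}\gtrsim\chi_k^2.\tag{3.4}$$

For $k\in\mathcal I$ we have $\chi_k^2\gtrsim\theta_k$. Hence $\theta_k$ decreases by a fixed factor, and by (2.14) so does $h_k$. The first two bounds follow from Lemma 3.5 and $\|s_k\|\lesssim h_k$.

By (3.4), the sum of $\delta_k^{c,n}$ over all successful $c$-iterations is $\lesssim1$. For $k\in\mathcal O$ we have $\chi_k>\tau\kappa_{\rm c}$. Thus $\delta_k^{c,n}\gtrsim\tau^2$ by (3.4), and $\delta_k^{c,n}\gtrsim\tau^{1+\nu}\|s_k\|$ by (3.3) and Lemma 3.1. This gives the last two bounds. □

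**Theorem 3.7** *Suppose that AS.1–AS.3 hold and that the normal steps have order $\nu\in[0,1]$. Then*

$$K(\epsilon,\tau)\lesssim\tau^{-(1+\nu)}\big(\epsilon^{-2}+\tau^{-1}\big).$$

*In particular, $K(\epsilon,\epsilon)\lesssim\epsilon^{-4}$ for all admissible normal steps, and $K(\epsilon,\epsilon)\lesssim\epsilon^{-(3+\nu)}$ for CG($\nu$).*

**Proof.** Consider a successful $f$-iteration $k<K$. If it is inner, Lemmas 3.2, 3.4 and 3.5 give $\pi_k\gtrsim\epsilon$ and $\Delta_k\gtrsim\epsilon$. If it is outer, then $\pi_k>\omega_t(\kappa_{\rm c})\gtrsim1$ and $\Delta_k\gtrsim\min[\epsilon,\tau]$. In both cases $f_k-f_{k+1}\gtrsim\min[\epsilon^2,\tau]$.

Let $V\ge0$ be an upper bound, valid for every $k<K$, on the net increase of $f$ over the $c$-iterations preceding $k$. Since $f_k\ge f_{\rm low}$, Lemma 3.6 shows that the number $S$ of successful iterations before $K$ satisfies

$$S\lesssim(1+V)(\epsilon^{-2}+\tau^{-1})+\tau^{-2}.\tag{3.5}$$

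We now count the other iterations. Lemma 3.4 gives $\chi_{k+1}\lesssim\chi_k+\|s_k\|\lesssim\Delta_k^c$. By AS.3, a successful iteration therefore multiplies $\Delta_k^f\Delta_k^c$ by at most a constant. An unsuccessful iteration multiplies it by at most $\gamma_2$, and a $y$-iteration leaves it unchanged. This product is $\gtrsim\epsilon\min[\epsilon,\tau]$ for $k<K$, so there are $\lesssim S+\log(2/(\epsilon\tau))$ unsuccessful iterations. By Lemma 3.1, the $y$-iterations outnumber all the others by at most one. Hence $K$ also satisfies the bound (3.5).

Finally, $|f_{k+1}-f_k|\le\kappa_{\rm H}\|s_k\|$, so Lemma 3.6 allows us to take $V\lesssim\tau^{-(1+\nu)}$. □

### 3.3 A matching lower bound

We call an instance of Algorithm 2.1 *standard with exponent $\nu$* if:

- its normal steps are computed by CG($\nu$) or, when $\nu=1$, possibly as the least-norm minimizer of $q_k$ in the ball of (2.1);
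- $y_k=-[J_k^T]^Ig_k^{\rm N}$, and $G_k=\nabla^2f(x_k)+\sum_i[\hat y_k]_i\nabla^2c_i(x_k)$ for some uniformly bounded $\hat y_k$;
- its tangential steps lie in the nullspace of $J_k$ and reduce $m_k$ at least as much as the best step along $-r_k$ in the trust region.

These choices are admissible if, for example, $\kappa_{\rm nr}\ge1$ and $\kappa_{\rm tC}\le\frac12(1-\kappa_{\rm B})$. They give $\pi_k=\|P_kg_k^{\rm N}\|$. The remaining constants, the bounding functions, the radius updates and the policy for skipping normal steps are arbitrary.

Fix such an instance and choose $\ell$ and $b$ such that

$$\ell=\tfrac14\kappa_{\rm B}\min[1,\Delta_0^f,\Delta_0^c],\qquad0<b\le\tfrac14\ell,\qquad9b^2\le2\kappa_{\rm ca},\qquad\omega_t(3b)<\ell.\tag{3.6}$$

In this subsection and the next, implied constants depend only on the instance, and later on $p$. We also fix two $C^\infty$ functions $\varphi,\psi:\mathbb R\to[0,1]$. The first equals one on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. The second vanishes near 0 and equals one near 1.

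Both examples have three constraints and variables $x=(\xi,w)$ with $w\in\mathbb R^3$. They rely on a normal step that is long but gains very little.

**Lemma 3.8** *There is $\tau_0\in(0,b^2]$ such that the following holds for $0<\tau\le\tau_0$. The number $\sigma=(2\tau^{1+\nu}/b)^{1/2}$ is less than one. Suppose that $C\in[2b,3b]$, that neither radius is below its initial value, and that*

$$c_k=(\tau,\sigma b,C),\qquad J_k=\big(\,0\ \ \operatorname{diag}(1,\sigma,0)\,\big),\qquad g_k=0,\qquad G_k=0.$$

*Then $\chi_k>\tau>\tau\|c_k\|$. After at most one $y$-iteration, the algorithm performs a $c$-iteration with $\pi=0$, step $(0;-\tau,-b,0)$ and predicted constraint value $(0,0,C)$.*

**Proof.** Clearly $\sigma<1$ for small $\tau$. The nonzero components of $J_k^Tc_k$ are $\tau$ and $\sigma^2b=2\tau^{1+\nu}$, and $\|c_k\|<4b<1$. This gives the inequalities.

Since $g_k^{\rm N}=0$, we have $\pi_k=0$ and $t_k=0$. If the normal step is skipped, (2.2) therefore fails at the next iteration.

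The stated step is the least-norm minimizer of $q_k$. Its length is at most $\sqrt2\,b<\min[\kappa_{\rm B}\Delta_k,\|c_k\|]$. Conjugate-gradient iterates increase in norm and reach this minimizer in two inner iterations. It remains to check that (2.3) fails at the first inner iterate $n^{(1)}$. A direct calculation gives

$$\frac{\|\nabla q_k(n^{(1)})\|}{\chi_k}=\frac{2\tau^\nu(1-\sigma^2)}{1+4\sigma^2\tau^{2\nu}},\qquad\chi_k^\nu=\tau^\nu(1+4\tau^{2\nu})^{\nu/2}.$$

For each $\nu\in[0,1]$, the quotient of these two quantities tends to 2 as $\tau\to0$. □

We now insert this step between slow descents of the kind constructed by Cartis et al. (2010).

**Theorem 3.9** *Consider a standard instance with exponent $\nu\in[0,1]$, and let $0<\epsilon\le\ell/4$ and $0<\tau\le\tau_0$. There are $C^\infty$ functions $f:\mathbb R^4\to\mathbb R$ and $c:\mathbb R^4\to\mathbb R^3$, and a feasible point $x_0$, such that:*

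*(i) $f$ and the first and second derivatives of $f$ and $c$ are bounded on $\mathbb R^4$, independently of $\epsilon$ and $\tau$;*

*(ii) all three singular values of $J(x)$ are at least one at every $x$ with $\|c(x)\|\le b$;*

*(iii) the algorithm performs at least $b^2\epsilon^{-2}\tau^{-(1+\nu)}$ successful iterations before it rejects a step or reaches a terminal iterate.*

**Proof.** Write $x=(v,w)$ with $v\in\mathbb R$.

*The descent.* Let $\lambda_i=2\epsilon$ for $0\le i\le\lceil\epsilon^{-2}\rceil$. Continue with $\lambda_{i+1}=\min[2\lambda_i,\ell]$ up to the first index $N$ with $\lambda_N=\ell$, and put $\lambda_{N+1}=\ell$ and $\lambda_{N+2}=\lambda_0$. Let $v_0=0$, $v_{i+1}=v_i+\lambda_i$ and $L=v_{N+2}$. Define

$$F_0=F_{N+2}=0,\qquad F_{i+1}=F_i-\tfrac12\lambda_i^2\quad(0\le i<N),\qquad F_{N+1}=\tfrac12\ell^2,$$

so that $|F_i|\le3$. With $Q_i(v)=F_i-\lambda_i(v-v_i)+\frac12(v-v_i)^2$, set

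$$F(v)=Q_i(v)+\psi\Big(\frac{v-v_i}{\lambda_i}\Big)\big(Q_{i+1}(v)-Q_i(v)\big)\quad\text{on }[v_i,v_{i+1}],\quad0\le i\le N+1,$$

and extend $F$ with period $L$. Then $F$ is $C^\infty$ and equals $Q_i$ near $v_i$.

For $i\ne N$ we have $Q_{i+1}(v)-Q_i(v)=-\lambda_{i+1}(v-v_{i+1})$ and $\lambda_{i+1}\le2\lambda_i$. For $i=N$ the interval has the fixed length $\ell$. Hence $F$, $F'$ and $F''$ are bounded independently of $\epsilon$.

*The problem.* Let

$$d=\tau^2+\sigma^2b^2\le2\tau^{1+\nu},\qquad M=\lfloor5b^2/d\rfloor\ge b^2\tau^{-(1+\nu)},\qquad C_j=\sqrt{9b^2-jd}\in[2b,3b]\quad(0\le j\le M).$$

For $1\le j\le M$, put $a_j=(\tau,b,C_j)$ and $\bar v_j=(j-1)L+v_N$, and define

$$D_j=(\bar v_j;0),\qquad A_j=(\bar v_j+\ell;a_j),\qquad B_j=(\bar v_j+\ell;0,0,C_j).$$

Note that $\|a_j\|\le\ell$. With $\Phi_j(x)=\varphi(\|x-A_j\|/b)$, let

$$f(x)=F(v)+\sum_j\Phi_j(x)\big(F_N-\tfrac12\ell^2-F(v)\big),$$

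$$c(x)=w-\sum_j\varphi\Big(\frac{v-\bar v_j}\ell\Big)\frac{v-\bar v_j}\ell\,a_j+\sum_j\Phi_j(x)\big(0,\ (\sigma-1)w_2,\ C_j-w_3\big).$$

The cut-off functions have disjoint supports and fixed widths, so (i) holds. On the support of $\Phi_j$, the third constraint is a convex combination of $w_3$ and $C_j$, both of which are at least $\frac32b$. Outside these supports, $\partial c/\partial w=I$. This proves (ii).

*The iterates.* Take $x_0=0$. We claim that, for $j=1,\dots,M$, the algorithm performs a *lap* through the points

$$((j-1)L+v_i;0)\quad(0\le i<N),\qquad D_j,\qquad A_j,\qquad B_j.$$

We also claim that all ratios $\rho^f$ and $\rho^c$ equal one, so that the radii never decrease, and that $h_k\ge C_{j-1}$ at the start of lap $j$. The last property holds for $j=1$ by (3.6).

Consecutive points are at most $2\ell$ apart, so (2.5) holds and the trust regions are inactive. The constraint Hessians vanish at all the listed points, so $G_k=\nabla^2f(x_k)$. Except at $A_j$, the nullspace of $J_k$ is a line, and a standard tangential step is then the exact minimizer on that line. There are four cases.

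1. At $((j-1)L+v_i;0)$ with $i<N$, we have $c_k=0$, $J_k=(0\ \ I)$, $n_k=0$ and $\pi_k=\lambda_i>0$. The step is $(\lambda_i;0)$. It reaches the next feasible point and reduces $f$ by $\frac12\lambda_i^2$, as predicted.

2. At $D_j$, we have $c_k=0$ and $J_k=(-a_j/\ell\ \ I)$. The nullspace is spanned by $(\ell;a_j)$, and $\pi_k\ge\ell/2$. The model along $\alpha(\ell;a_j)$ is $F_N-\ell^2\alpha+\frac12\ell^2\alpha^2$, so the trial point is $A_j$. There $f=F_N-\frac12\ell^2$ and $\|c\|^2=d+C_j^2=C_{j-1}^2\le h_k^2$. This is an $f$-iteration with $\rho_k^f=1$.

3. Near $A_j$, $f$ is constant and $c=(w_1,\sigma w_2,C_j)$. By Lemma 3.8 the trial point is $B_j$, where $c=(0,0,C_j)$ as predicted. This is a successful $c$-iteration with $\rho^c=1$, after which $h\ge C_j$.

4. At $B_j$, the previous value of $\pi$ is zero, so the normal step is computed. Since $J_k=(0\ \ I)$, it equals $(0;0,0,-C_j)$, and it leaves $m_k$ unchanged. Moreover $\pi_k=\ell>\omega_t(C_j)$, so $t_k=(\ell;0)$ and (2.10) holds. The trial point $(jL;0)$ is feasible, and $f$ falls from $\frac12\ell^2$ to $0$, as predicted.

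This proves the claim. At the feasible points of these laps, $\|P_kg_k\|\ge2\epsilon$. At $A_j$ and $B_j$ we have $\chi_k>\tau\|c_k\|$, and $\|P_kg_k\|=\ell>\epsilon$ at $B_j$.

It remains to exclude the first test of (3.1) at $A_j$. If $\epsilon\le2b$, it fails because $\|c(A_j)\|>2b$. The $M$ laps then contain no terminal iterate, and contain at least $MN\ge b^2\epsilon^{-2}\tau^{-(1+\nu)}$ successful iterations.

If $2b<\epsilon\le\ell/4$, the construction only guarantees that the iterates are not terminal for the smaller tolerance $2b$. **Conclusion (iii) is therefore proved, and is used below, only for $\epsilon\le2b$.** □

The restriction $\epsilon\le2b$ has no effect on the order of growth. For a standard instance satisfying AS.3, the worst case over problems with $m=3$ satisfying AS.1 and AS.2, with suitable fixed constants, is thus

$$\Theta\big(\epsilon^{-2}\tau^{-(1+\nu)}\big)\qquad\text{as }\epsilon,\tau\to0\text{ with }\tau\ge\epsilon^2.$$

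For $\tau=\epsilon$, the exponent is $3$ with a fixed relative residual, $7/2$ with the common choice $\nu=\frac12$, and $4$ with exact normal steps.

### 3.4 A "single problem" result

The preceding example depends on the tolerances, its third derivatives are not uniformly bounded, and its iterates travel far. We now remove all three features. The tool is a function whose critical values fill an interval, a phenomenon discovered by Whitney (1935). We include a version of the classical Cantor-set construction.

**Lemma 3.10** *For each integer $q\ge2$, there are a function $W:\mathbb R^{2q}\to[0,1]$ with bounded continuous derivatives up to order $q$, and points $z(\beta)$, $\beta\in[0,1)$, in a set of diameter at most $\ell$, with the following properties. We have $W(z(\beta))=\beta$, all derivatives of $W$ of orders $1,\dots,q$ vanish at $z(\beta)$, and*

$$\|z(\beta)-z(\beta')\|\gtrsim|\beta-\beta'|^{1/q}.\tag{3.7}$$

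**Proof.** Let $\vartheta=4^{-q}$ and $T_i=\sum_{l>i}\vartheta^l$. On each gap of length $3^{-i}$ of the middle-third Cantor set, place a rescaled copy of $\varphi$ with integral $\vartheta^i-T_i=T_{i-1}-2T_i>0$. The copies of level $i$ have derivatives of order less than $q$ bounded by a multiple of $(3/4)^{qi}$. The sum of all copies therefore converges in $C^{q-1}$, and vanishes with these derivatives on the Cantor set.

Let $U$ be the primitive of this sum with $U(0)=0$. By telescoping, the gaps inside a Cantor interval of length $3^{-i}$ carry total mass $T_i$. Hence

$$U\Big(\sum_i2e_i3^{-i}\Big)=\sum_ie_i\vartheta^i\qquad\text{for }e_i\in\{0,1\}.$$

Put $W(z)=\sum_{r=1}^{2q}2^{2q-r}U(z_r)$, which takes values in $[0,1]$. Let $z_r(\beta)$ be the Cantor point whose digit $e_i$ is the binary digit of $\beta$ in position $2q(i-1)+r$. Then $W(z(\beta))=\beta$. Rescaling $z$ gives the required diameter, and Taylor's theorem gives (3.7). □

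**Theorem 3.11** *Consider a standard instance with exponent $\nu\in[0,1]$ whose tangential steps minimize the model globally in the nullspace of $J_k$, subject to the trust-region constraint. For each integer $p\ge2$, there are a $C^p$ problem with $m=3$ and $n=20p+5$, and a feasible point $x_0$, such that:*

*(i) $f$ and the derivatives of $f$ and $c$ of orders $1,\dots,p$ are bounded on $\mathbb R^n$, and property (ii) of Theorem 3.9 holds;*

*(ii) the iterates are bounded and no step is rejected;*

*(iii) $K(\epsilon,\epsilon)\gtrsim\epsilon^{-(3+\nu)}/\log^2(1/\epsilon)$ for all sufficiently small $\epsilon$;*

*(iv) one limit point is feasible, has a Jacobian of full rank and is not first-order critical, while another is infeasible and is not stationary for $\theta$.*

**Proof.** Take $q=5p$ in Lemma 3.10 and write $\xi=(v,u,z,\zeta)\in\mathbb R\times\mathbb R\times\mathbb R^{2q}\times\mathbb R^{2q}$. The variable $z$ will record progress within a lap, and $\zeta$ will record the lap.

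*The points.* For $j\ge1$, define $\tau_j$ by

$$\tau_j^{1+\nu}=\frac1{(j+j_0)\log^2(j+j_0)},$$

and let $\sigma_j$ and $d_j$ be the corresponding values of $\sigma$ and $d$. Choose $j_0$ so large that $\tau_1\le\tau_0$ and $\sum_jd_j\le5b^2$. Put $C_0=3b$ and

$$C_j=\Big(9b^2-\sum_{i\le j}d_i\Big)^{1/2},\qquad a_j=(\tau_j,b,C_j),\qquad\zeta_j=z(C_j/b-2),\qquad N_j=2\lfloor\tau_j^{-2}/8\rfloor.$$

Let $u_{j,i}=0$ for odd $i$, and $u_{j,i}=\frac12N_j^{-1/2}\in[\tau_j,2\tau_j]$ for even $i$. Lap $j$ consists of the points

$$X_{j,i}=(0,u_{j,i},z(1-i/N_j),\zeta_j;0)\qquad(1\le i\le N_j),$$

followed by

$$D_j=(\ell,0,z(0),\zeta_j;0),\qquad A_j=(2\ell,0,z(0),\zeta_j;a_j),\qquad B_j=(2\ell,0,z(0),\zeta_j;0,0,C_j).$$

All these points lie in a bounded set, and consecutive ones are at most $3\ell<1$ apart.

For $i\ne j$ we have $|C_i-C_j|\ge d_{j+1}/(6b)\gtrsim\tau_j^2$. By (3.7), we may choose $R_j=\kappa\tau_j^{2/q}$, with $\kappa$ a small constant, so that $\zeta_j$ is at least $R_j$ away from every other $\zeta_i$, and the points of lap $j$ are mutually at least $R_j$ apart.

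*The problem.* Define

$$\alpha(\zeta)=\sum_j\tau_j\,\varphi\Big(\frac{\|\zeta-\zeta_j\|}{R_j}\Big),\qquad\sigma(\zeta)=\sum_j\sigma_j\,\varphi\Big(\frac{\|\zeta-\zeta_j\|}{R_j}\Big),\qquad C(\zeta)=b\,(2+W(\zeta)).$$

Let $a(\zeta)=(\alpha(\zeta),b,C(\zeta))$ and $\Phi(x)=\varphi\big(\|(v-2\ell,\,w-a(\zeta))\|/b\big)$. The constraints are

$$c(x)=w-\varphi\Big(\frac{v-\ell}\ell\Big)\frac{v-\ell}\ell\,a(\zeta)+\Phi(x)\big(0,\ (\sigma(\zeta)-1)w_2,\ C(\zeta)-w_3\big).$$

Let $F$ now be a $C^\infty$ function with compact support that equals $0$ near $0$, $\frac12(v-2\ell)^2-2$ near $\ell$, and $\frac12v^2+2$ near $2\ell$. For each point $X\ne A_j$ of lap $j$, mark the coordinates of the next point by a superscript $+$, and put

$$E_X(x)=\varphi\Big(\frac{\|x-X\|}{R_j}\Big)\left[-u^+(u-u_X)+\frac{\|\xi-\xi^+\|^2-\|\xi_X-\xi^+\|^2}{2N_j}\right].$$

Note that $E_X(X)=0$. The objective is

$$f(x)=(1-\Phi(x))\Big[F(v)+\tfrac12u^2\varphi(u)+\varphi(v/\ell)W(z)\Big]-3\Phi(x)+\sum_XE_X(x).$$

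The combination of one stiff direction with very flat ones comes from the example for Newton's method in Cartis et al. (2010).

In each of the three series, the terms are nonzero on disjoint sets. Those of lap $j$ have $C^p$ norm $\lesssim\tau_j^{1/2}R_j^{-p}\lesssim\tau_j^{1/10}$, which tends to zero. The series therefore converge in $C^p$, and the bounds in (i) follow. As before, the third constraint is at least $\frac32b$ on the support of $\Phi$, and $\partial c/\partial w=I$ elsewhere. This proves (i).

*The iterates.* Start from $X_{1,1}$. At $\zeta_j$, the functions $a$ and $\sigma$ take the values $a_j$ and $\sigma_j$, and their first and second derivatives vanish. At the listed points, $c$ and $J$ thus have the same form as in the proof of Theorem 3.9, with additional zero columns in $J$. The constraint Hessians vanish there, and $\|c(A_j)\|=C_{j-1}$. Since $f=-3$ near $A_j$, the earlier analysis of the normal steps, the $c$-iterations and the test (2.12) applies unchanged.

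At each point other than $A_j$, the model of $f$ is, up to a constant,

$$\tfrac12(u-u^+)^2+\frac{\|\xi-\xi^+\|^2}{2N_j},$$

with the additional term $\frac12(v-v^+)^2$ at $D_j$ and $B_j$. Hence $\pi_k\ge\tau_j$ at $X_{j,i}$, $\pi_k\ge\ell/2$ at $D_j$, and $\pi_k\ge2\ell$ at $B_j$. In each case (2.7) holds. The model does not depend on $w$, so (2.10) holds too. It is strictly convex in $\xi$, and the nullspace of $J_k$ is a graph over $\xi$. The exact step therefore leads to $\xi^+$, and the linearized constraints give the $w$-coordinates of the next point.

At $X_{j,i}$ with $i<N_j$, the predicted decrease is at most $5/(8N_j)$ and the actual decrease is at least $7/(8N_j)$. At $X_{j,N_j}$, $D_j$ and $B_j$, the predicted decrease is less than one and the actual decrease exceeds one. Thus $\rho_k^f\ge1$ throughout, the radii never decrease, and the algorithm follows all the laps. This proves (ii).

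*The count.* Let $\epsilon<\tau_1$, and let $j_\epsilon$ be the last index with $\tau_j>\epsilon$. Since $\epsilon<2b$, no point of the first $j_\epsilon$ laps is terminal for $\tau=\epsilon$. For small $\epsilon$ we have $j_\epsilon\gtrsim\epsilon^{-(1+\nu)}/\log^2(1/\epsilon)$, and $N_j\gtrsim\epsilon^{-2}$ when $j_\epsilon/2\le j\le j_\epsilon$. This proves (iii).

Any limit point of $\{D_j\}$ is feasible, so $J$ has full rank there and, by continuity, $\|Pg\|\ge\ell/2$. Any limit point of $\{B_j\}$ satisfies $\|J^Tc\|=\|c\|\ge2b$. This proves (iv). □

### 3.5 The effect of a restoration rule

To show that the cost is due to the algorithm, we borrow the idea of a restoration phase (Fletcher and Leyffer, 2002; Kiessling et al., 2024).

Modify Algorithm 2.1 as follows. Each successful $c$-iteration $k$ that is not already part of a restoration starts one. Subsequent iterations compute the normal step and omit the tangential step, until an iterate with $\theta\le\frac12\theta_k$ is reached.

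**Theorem 3.12** *Suppose that AS.1–AS.3 hold and that $f_k\le f_{\rm up}$ for all $k$. Then the modified algorithm satisfies $K(\epsilon,\tau)\lesssim\epsilon^{-2}+\tau^{-2}$, with constants as in Section 3.1 that also depend on $f_{\rm up}-f_{\rm low}$.*

**Proof.** All iterations of a restoration are plain $c$-iterations, so Lemmas 3.1–3.4 and (3.4) remain valid. The proof of Lemma 3.5 shows that a restoration can start before $K$ only when $h_k\gtrsim\epsilon^2$.

Within a restoration, any outer iterations come first, and they have $h_k>\kappa_{\rm c}$. The successful inner iterations are bounded in number, since each reduces $\theta$ by a fixed factor. As $h_{k+1}\ge\sqrt{\kappa_{\rm tx1}}\,h_k$, Lemma 3.5 still holds, and hence so does Lemma 3.6.

By (2.14), a completed restoration multiplies $\theta^{\max}$ by at most $\max[\kappa_{\rm tx1},\frac12(1+\kappa_{\rm tx2})]<1$. Only a bounded number of restorations can therefore contain an outer iteration, and each raises $f$ by at most $f_{\rm up}-f_{\rm low}$ in total. By Lemma 3.6, all other restorations together raise $f$ by $\lesssim1$. We may thus take $V\lesssim1$ in the proof of Theorem 3.7. □

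### 3.6 Comments

1. Theorem 3.11(iv) is consistent with Theorem 3.30 of GRT, because the points $A_j$ approach infeasible stationarity. It shows that their dichotomy cannot be stated for individual limit points, even feasible ones where the Jacobian has full rank.

2. Some loss in Theorem 3.11(iii) is unavoidable. On a fixed run satisfying AS.1–AS.3, the series $\sum\delta_k^{c,n}$ over successful $c$-iterations converges. Applying the proof of Lemma 3.6 to its tails gives $V=o(\epsilon^{-(1+\nu)})$, and hence $K(\epsilon,\epsilon)=o(\epsilon^{-(3+\nu)})$.

3. If the Jacobian has uniformly full rank throughout the initial funnel, we may take $\kappa_{\rm c}=h_0$. There are then no outer iterations, and the proof of Theorem 3.7 gives $O(\epsilon^{-2})$. The additional powers come entirely from degeneracy away from the feasible set.

4. The lower bounds do not depend on the scaling in (3.1). In the laps counted in their proofs, $\chi_k>\tau$ at every infeasible iterate, so they also hold for the unscaled test.

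## 4 Conclusion and perspectives

Under AS.1–AS.3, standard instances of the trust-funnel method with exponent $\nu$ have worst-case complexity $\Theta(\epsilon^{-(3+\nu)})$ as $\epsilon\to0$. No choice of their parameters recovers the order $\epsilon^{-2}$. A feasible starting point does not help, and with exact tangential steps neither do bounded iterates and higher finite smoothness. The cause is that a $c$-iteration may undo a fixed amount of progress on the objective for an arbitrarily small narrowing of the funnel.

Our examples use three constraints, and we have not determined the exact order for one or two. We also do not know whether the term $\tau^{-(2+\nu)}$ in Theorem 3.7 is sharp when $\tau\ll\epsilon^2$. Finally, the dimension in Theorem 3.11 grows with $p$, which leaves room for better bounds on bounded runs when the smoothness is large relative to the dimension.
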